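# ON THE TWO-SIDED RATE OF CONVERGENCE OF SPATIAL BIRTH-AND-DEATH PROCESSES WITH LOCAL INTERACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial birth-and-death processes with an interaction of finite range and bounded rate are considered. If a local coupling contracts at some time, then the total variation distance from any initial configuration to equilibrium is geometrically close to a step function, with constants independent of the region and of the configuration. For attractive processes the condition is also necessary.

*Key words and phrases:* Coupling, cutoff, geometrical convergence, maximal correlation, spatial birth-and-death processes.

## 1. Introduction

Let $S$ be a region (e.g., a bounded subset of $\mathbb R^d$) in which points are born and die at rates depending on the nearby points. Let $Q_t$ denote the transition kernels, and for two initial distributions $\gamma$ and $\kappa$ put

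$$\Delta(t)=\|\gamma Q_t-\kappa Q_t\|=\sup_F|\gamma Q_t(F)-\kappa Q_t(F)| .$$

The main theorem of Møller (1989) is a bound

$$\Delta(t)\le cr^t,\qquad 0<r<1. \tag{1.1}$$

It extends a result of Lotwick and Silverman (1981), and Lavancier *et al.* (2025) carried it over to moving points. Its proof waits until two copies of the process are both empty. Hence $r$ deteriorates as $S$ grows, and $c$ depends on $S$ and, in general, on $\gamma$ and $\kappa$. Our aim is to replace (1.1) by

$$\Delta(t_*+t)\le cr^t,\qquad \Delta(t_*-t)\ge 1-4c^2r^{2t}, \tag{1.2}$$

where $t_*$ is the time at which $\Delta$ reaches $1/2$, and where $c$ and $r$ depend neither on $S$ nor on the initial distributions. These may be point masses, the equilibrium distribution, or certain distributions with spatial independence. We assume that the interaction has finite range and bounded rate, and that a single discrepancy between two coupled copies has, at some fixed time, expected size uniformly less than one. Neither reversibility nor monotonicity is required.

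For simulation, (1.2) means that the passage from far from equilibrium to close to it takes a bounded time, however large the region. When $t_*\to\infty$ this is called cutoff with a bounded window. One-sided rates free of the region are known under a contraction condition (Garcia and Kurtz (2006)) and, for reversible processes, through spectral gaps (Bertini *et al.* (2002), Kondratiev and Lytvynov (2005), Göbel *et al.* (2026)). Bounded windows are known for certain reversible spin systems (Lubetzky and Sly (2016), Yang and Sly (2026)) and under a local Poincaré inequality (Pedrotti and Salez (2026)). I know of no published result like (1.2) for locally interacting points in the continuum.

Section 2 describes the processes and the coupling condition. Section 3 contains the results, followed by remarks and by the proof of the main theorem.

## 2. Short account of processes with local interaction

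Let $I$ be a finite graph whose vertices are called cells, and let $B(i,R)$ be the set of cells within distance $R$ of $i$. We suppose that

$$\operatorname{card}B(i,R)\le V(R)=K(1+R)^d, \tag{2.1}$$

and write $N(i)=B(i,1)$ and $D=V(1)$. A state is an element $x=(x_i)$ of a product $\Omega=\prod_i\Omega^i$ of standard Borel spaces.

Each cell $i$ has a space $A_i$ of *marks*. Marks arrive as a Poisson process with intensity $dt\,\mu(da)$, where $\mu(A_i)\le\lambda$ for a constant $\lambda>0$. A mark $a\in A_i$ turns the state $x$ into $\theta_ax$. It changes only the coordinate $i$, and the new value is a measurable function of $a$ and $(x_j)_{j\in N(i)}$. We treat two cases.

(A) There are no other transitions. We let $|x-y|$ be the number of cells in which $x$ and $y$ differ.

(B) The set $S$ is a disjoint union of standard Borel spaces $S_i$, and $\Omega^i$ consists of all finite subsets of $S_i$. A mark $a\in A_i$ proposes a point $\xi(a)\in S_i$, and the image of $\mu$ under $\xi$ is diffuse. The map $\theta_a$ adds $\xi(a)$, removes one point, or does nothing. Moreover, every initial or proposed point has an independent exponential lifetime of rate $\delta>0$, at the end of which it suffers a *natural death* if still present. We let $|x-y|$ be the number of points in the symmetric difference.

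The marks and lifetimes are called the *noise*. Let $X^x$ be the process started at $x$. We couple these processes by using the same marks, and the same lifetime for the same point. Put

$$w(t)=\sup_{|x-y|=1}E|X^x_t-X^y_t| .$$

Coupled pairs are Markov, so the triangle inequality gives, as in the path coupling of Bubley and Dyer (1997),

$$E|X_t^x-X_t^y|\le w(t)|x-y|,\qquad w(s+t)\le w(s)w(t). \tag{2.2}$$

Our condition is that for some $C_0$ and $\alpha>0$,

$$w(t)\le C_0e^{-\alpha t}\quad\text{for all } t\ge0. \tag{2.3}$$

In case (B) we always take $\alpha\le\delta$. The next theorem collects some elementary facts.

**THEOREM 2.1.** (a) *If $w(T)\le q<1$ for some $T>0$, then* (2.3) *holds with constants depending only on $T,q,\lambda,D$ and, in case* (B), *$\delta$.*

(b) *In case* (B), (2.3) *always holds with constants which may depend on* $\operatorname{card}I$.

(c) *Under* (2.3) *there is a unique invariant distribution $\nu$, and $\|Q_t(x,\cdot)-\nu\|\to0$ for all $x$.*

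PROOF. Let $Z_t=|X^x_t-X^y_t|$ with $Z_0=1$. A mark increases $Z$ by at most 2, and only marks in at most $DZ$ cells can do so. Hence $w(t)\le e^{2\lambda Dt}$, and (a) follows from (2.2).

In case (B), marks arrive at rate at most $\Lambda=\lambda\operatorname{card}I$, while natural deaths decrease $Z$ by one at rate $\delta Z$. So $EZ_t^2$ is bounded uniformly in $t,x,y$. The value 0 is absorbing, and it is reached from $Z\le k$ within unit time with probability at least $e^{-\Lambda}(1-e^{-\delta})^k$. Therefore $P(Z_t>0)\to0$ uniformly, so $w(t)\to0$. This gives (b).

Finally, fix a state $o$, empty in case (B). Then $E|X^o_s-o|$ is bounded in $s$. By (2.2), $Q_t(o,\cdot)$ is Cauchy in total variation, and every $Q_t(x,\cdot)$ has the same limit. □

Influence spreads as follows. If two copies start alike in a cell and have the same noise there, then they can first differ in that cell only at one of its marks, at a time when they already differ in a neighbouring cell. Tracing a difference backwards thus produces a *chain*, i.e., marks at increasing times in cells $j_1,\dots,j_k$ with $j_{m+1}\in N(j_m)$. The expected number of chains of length $k$ in $(0,t]$ which begin in a given set $N(i)$ is at most

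$$(\lambda Dt)^k/k!\le e^{-k}\qquad\text{when } k\ge e^2\lambda Dt. \tag{2.4}$$

Some remarks on the scope of (2.3) end this section.

(i) Let $S\subset\mathbb R^d$ be bounded and let each point die at rate $\delta$. Let births occur with intensity $b(x,\xi)\le z$, depending only on the points of $x$ within distance $\rho$ of $\xi$. This is case (B): the cells are cubes of side $\rho$ intersected with $S$, and a mark $(\xi,v)\in S\times[0,z]$ adds $\xi$ when $v<b(x,\xi)$. The usual samplers for Strauss, hard core and area-interaction models are of this form. The condition of Garcia and Kurtz (2006),

$$m=\sup_{x,\eta}\int|b(x\cup\eta,\xi)-b(x,\xi)|\,d\xi<\delta,$$

gives $Z$ a drift of at most $-(\delta-m)Z$. Hence $w(t)\le e^{-(\delta-m)t}$ for all $S$.

(ii) Condition (2.3) is strictly weaker than this. Take the hard core process with $\delta=1$, so that $b(x,\xi)=z$ if $\xi$ is *free*, i.e., farther than $\rho$ from $x$, and $b(x,\xi)=0$ otherwise. For large $S$, $m$ is $z$ times the volume of a $\rho$-ball. Let $q_d<1$ be the probability that two uniform points of such a ball are within distance $\rho$. Then (2.3) holds uniformly in $S$ when $m+q_dm^2<2$, which allows $m=1.18$ in the plane.

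To see this, use weights of the kind in Vigoda (2001) and Helmuth *et al.* (2022). Give the pair $(x,x\cup\eta)$ the weight $1+u/2$, where $u/z$ is the free volume within distance $\rho$ of $\eta$. Join the two copies by a path of such pairs, and split a pair into two, through $x$, when only $x$ accepts a birth. The death of $\eta$ contributes $-1-u/2$ to the drift of the weight, and other deaths at most $(m-u)/2$. Births contribute at most $u+q_dm^2/2$, since the terms from two free locations of which only one is near $\eta$ cancel. The sum is at most $(m+q_dm^2-2)/2<0$, and the total weight dominates $Z$.

(iii) With a single cell no finite range is needed, so Theorem 2.1(b) applies to every bounded birth intensity in (i). Case (A) with a single cell contains the truncated processes of Møller (1989) on standard Borel spaces, with arbitrary kernels, provided that the death rate is bounded. Indeed, the death rate of non-empty states is bounded below, so some marks may be chosen to cause a death in every such state. A long enough run of these marks empties all copies, whence $w(1)<1$.

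## 3. On the two-sided rate of convergence to equilibrium

Call a distribution on $\Omega$ *admissible* if it is $\nu$, a point mass, a product measure in case (A), or a Poisson process with finite diffuse intensity in case (B). We state the theorem and two corollaries, comment on them, and then prove the theorem.

**THEOREM 3.1.** *Suppose that* (2.3) *holds, in case* (A) *or* (B), *and let $e^{-\alpha/2}<r<1$. There is a constant $c$, depending only on $r,\alpha,C_0,\lambda,K,d$, such that for all admissible $\gamma$ and $\kappa$, all $s,t\ge0$ and all bounded measurable $f$,*

$$\operatorname{Var}_{\gamma Q_s}(Q_tf)\le c^2r^{2t}\operatorname{Var}_{\gamma Q_{s+t}}(f), \tag{3.1}$$

$$\Delta(s+t)\le cr^t\sqrt{\frac{\Delta(s)}{1-\Delta(s)}} . \tag{3.2}$$

**COROLLARY 3.1.** *In the situation of Theorem* 3.1, *put $t_*=\inf\{t:\Delta(t)\le1/2\}$. Then*

$$\Delta(t_*+t)\le cr^t\quad(t>0),\qquad \Delta(t_*-t)\ge1-4c^2r^{2t}\quad(0<t\le t_*). \tag{3.3}$$

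*Write $t_*(x)$ for $t_*$ when $\gamma$ is the point mass at $x$ and $\kappa=\nu$. Suppose also that for some $\varepsilon_0>0$,*

$$\nu\{y:y_i=\zeta\}\le1-\varepsilon_0\quad\text{for all } i\in I,\ \zeta\in\Omega^i. \tag{3.4}$$

*Then $\inf_xt_*(x)\to\infty$ as $\operatorname{card}I\to\infty$ with $\varepsilon_0,\alpha,C_0,\lambda,\delta,K,d$ fixed. Thus there is cutoff with a bounded window from every initial configuration.*

Call a process *attractive* if it belongs to case (B) and $x\subset\theta_ax\subset\theta_ay$ whenever $x\subset y$. This holds in Remark (i) of Section 2 when $b$ increases with $x$.

**COROLLARY 3.2.** *For a family of attractive processes with common $\lambda,\delta,K,d$, the following are equivalent, the constants in each statement being common to the family:*

(a) (2.3) *holds;*

(b) (3.2) *holds for all admissible $\gamma,\kappa$, with some $c$ and $r<1$;*

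(c) (1.1) *holds for all pairs of point masses at configurations $x$ and $x\cup\xi$.*

PROOF OF COROLLARY 3.1. The function $\Delta$ decreases to 0. For the first bound in (3.3), apply (3.2) between the times $s$ and $t_*+t$ and let $s\downarrow t_*$. For the second, apply it between $t_*-t$ and $u<t_*$, use $\Delta(u)>1/2$, and let $u\uparrow t_*$.

Now fix $t$. We show that $\|Q_t(x,\cdot)-\nu\|>1/2$ for all $x$ when $I$ is large.

In case (B), a configuration drawn from $\nu$ almost surely contains no point of $x$. Cell $i$ keeps an initial point until time $t$ if the number of its initial points with lifetime above $t$ exceeds the number of its marks up to $t$. These events are independent. Their probabilities are at least $e^{-(\lambda+\delta)t}$ when $x_i\ne\emptyset$, and tend to 1 as $\operatorname{card}x_i\to\infty$. This settles all $x$ with more than some number $n_0$ of points, so we may assume that $\operatorname{card}x\le n_0$. Put $n_j(y)=\operatorname{card}y_j$. In case (A), put $n_j=n_0=\delta=0$.

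Let $f_i(y)=1\{y_i=x_i\}$ and $g_i(s)=Q_sf_i(x)-\nu(f_i)$, so that $g_i(0)\ge\varepsilon_0$. Write the generator as $L=\sum_jL_j$, where $L_j$ contains the transitions in cell $j$. If $j$ occurs $k_j$ times in the word $j_1,\dots,j_k$, then by induction

$$|L_{j_k}\cdots L_{j_1}f_i(y)|\le(2\lambda+2\delta)^k\prod_j(n_j(y)+k_j)^{k_j}.$$

In case (B) the $n_j(X^x_s)-n_0$ are dominated by independent Poisson variables of mean $\lambda/\delta$. Since $(n+k)^k\le k!e^{n+k}$, the right side has in both cases expectation at most $C^k\prod_jk_j!$ under $Q_s(x,\cdot)$, with $C$ independent of $I$, $x$ and $s$.

The left side vanishes unless each $j_{m+1}$ lies in $\{i\}\cup N(j_1)\cup\dots\cup N(j_m)$. Appending a letter $j$ to a word of length $m$ multiplies $\prod k_j!$ by $k_j+1$, and these factors sum to at most $m+1+mD$ over the permitted $j$. Consequently, with a larger $C$,

$$|g_i^{(k)}(s)|=|Q_sL^kf_i(x)|\le C^kk!,\qquad k\ge1,\ s\ge0.$$

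The functions $g$ with these bounds, $|g|\le1$ and $g(0)\ge\varepsilon_0$ form a compact family for locally uniform convergence. They are analytic, so none vanishes identically on $[t,t+1]$. Hence $\int_t^{t+1}|g_i|\ge b_0$ for a constant $b_0>0$, and $\sum_i|g_i(s)|\ge b_0\operatorname{card}I$ for some $s\in[t,t+1]$.

The means of $F=\sum_i\operatorname{sign}(g_i(s))f_i$ under $Q_s(x,\cdot)$ and $\nu$ thus differ by at least $b_0\operatorname{card}I$. Since $|F(y)-F(y')|\le|y-y'|$, a jump at time $u$ of the martingale $Q_{s'-u}F(X_u^x)$ has size at most $w(s'-u)$. So for every $s'$,

$$\operatorname{Var}F(X^x_{s'})\le(2\lambda\operatorname{card}I+\delta n_0)\,C_0^2/2\alpha,$$

and the same bound holds under $\nu$. Chebyshev's inequality gives $\Delta(t)\ge\Delta(s)\ge1-O(1/\operatorname{card}I)$. □

PROOF OF COROLLARY 3.2. By Theorem 3.1, (a) implies (b). Let $y=x\cup\xi$ with $\xi\in S_i$. The copies $X^x$ and $X^y$ agree at time 1 if $\xi$ has died and $N(i)$ has had no mark. Hence $\Delta(1)\le1-e^{-\lambda D}(1-e^{-\delta})$, and (b) implies (c).

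Assume (c). Put $\ell=\lceil e^2\lambda Dt\rceil$, and let $F$ count the points in the cells of $B(i,\ell)$ which do not belong to $y$. We have $X^x_t\subset X^y_t$, and each discrepancy outside $B(i,\ell)$ was born at the end of a chain from $N(i)$ of length greater than $\ell$. Thus by (2.4),

$$E|X_t^y-X_t^x|\le e^{-\delta t}+e^{-\ell}+Q_tF(y)-Q_tF(x).$$

As $F(X^y_t)$ is dominated by a Poisson variable of mean $\lambda tV(\ell)$, the Cauchy–Schwarz inequality bounds the last difference by $(1+\lambda tV(\ell))\sqrt{cr^t}$. So $w(t)\to0$ uniformly over the family, and Theorem 2.1(a) gives (a). □

*Remarks.* (i) The threshold $e^{-\alpha/2}$ cannot be lowered. Take case (B) without marks, so that $\alpha=\delta$. Let $\gamma$ and $\kappa$ be Poisson processes with proportional intensities of total masses $n$ and $n+\sqrt n$. As $n\to\infty$, $\Delta(t)\to2\Phi(e^{-\delta t/2}/2)-1$, where $\Phi$ is the standard normal distribution function. Hence (3.2) fails for every $r<e^{-\alpha/2}$.

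(ii) For a fixed region, Theorem 2.1(b) shows that (3.1)–(3.3) hold for every process of case (B), however strong the interaction. The constants then depend on the region, but not on the admissible initial distributions.

(iii) Unbounded birth rates in a cell, which Møller (1989) allows, are not covered. Some restriction beyond condition (2.10) of that paper is needed even for (1.1). The simple process with birth rates $\beta_0=0$, $\beta_n=1/(n+1)$ and death rates $\delta_n=2/n$ satisfies that condition. But its mean holding times are unbounded, so its extinction time has no exponential moment.

(iv) The passage from (3.1) to (3.2) is the argument of Pedrotti and Salez (2026). They obtain a variance inequality like (3.1) from a local Poincaré inequality, which they verify under positive Bakry–Émery curvature. They also assume that $\gamma Q_t\ll\nu$, which may fail here because initial points survive. The new step in the present paper is the derivation of (3.1) from a coupling alone. For $\gamma=\nu$ it gives convergence in $L^2(\nu)$, uniformly in the region, without reversibility.

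(v) Unlike the results of Lubetzky and Sly (2016) and Yang and Sly (2026), ours do not identify $t_*$. Also, for the hard core process Göbel *et al.* (2026) have a spectral gap at larger activities than those for which we verified (2.3).

The rest of this section is devoted to the proof of Theorem 3.1. The idea is that the noise of a short period contributes much less to the variance of a later observation than the noise which follows it.

Fix a bounded measurable $f$ and an integer $\tau\ge1$, and put

$$\ell=\lceil(e^2\lambda D+\alpha)\tau\rceil,\qquad R=2\ell,\qquad \varepsilon=9e^\alpha\tau^2V(R)(1+C_0+2\lambda\tau C_0)e^{-\alpha\tau}.$$

The *local noise* at $i$ consists of the marks up to time $\tau$ in the cells of $B(i,R)$, and the lifetimes of the initial and proposed points there. Define

$$U_i(x)=\operatorname{Var}E\big(f(X_\tau^x)\mid\text{local noise at } i\big),\qquad U(x)=\operatorname{Var}f(X^x_\tau).$$

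Let $\mathcal E_i$ be the event that $B(i,R)$ contains no chain of length $\ell$ up to time $\tau$. By (2.4),

$$P(\mathcal E_i^c)\le V(R)e^{-\alpha\tau}. \tag{3.5}$$

**LEMMA 3.1.** (a) *For all $x$, $\sum_iU_i(x)\le V(2R)U(x)$.*

(b) *Consider two copies with the same marks, whose initial states agree outside cell $i$, and whose lifetimes agree except possibly for initial points in cell $i$. On $\mathcal E_i$ they agree outside $B(i,\ell)$ up to time $\tau$. The event*

$$\mathcal A=\mathcal E_i\cap\{\text{the copies agree at time }\tau\}$$

*is determined by their initial states and local noises. On $\mathcal A$, the two conditional expectations of $f(X_\tau)$ given initial state and local noise coincide.*

PROOF. The cells can be divided into at most $V(2R)$ classes so that the balls $B(i,R)$ within a class are disjoint. The local noises in a class are independent, so the corresponding spaces of centred variables are orthogonal. Bessel's inequality gives (a).

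If the copies in (b) differed outside $B(i,\ell)$, then tracing back from the first difference at distance $\ell$ would give a chain excluded by $\mathcal E_i$. Likewise, on $\mathcal E_i$ no change of the noise outside $B(i,R)$ affects either copy in $B(i,\ell)$. So if $\mathcal A$ occurs, it occurs for every value of the outside noise. Integrating over that noise proves the last assertion. □

In case (B) a cell may hold arbitrarily many points, so their deaths must be treated together. This is the purpose of the second part of the next lemma.

**LEMMA 3.2.** *Suppose that $\varepsilon\le1/2$.*

(a) *If $x$ and $y$ differ only in cell $i$ and $|x-y|\le1$, then*

$$(Q_\tau f(x)-Q_\tau f(y))^2\le4\varepsilon\,(U_i(x)+U_i(y)).$$

(b) *In case* (B), *let $Y$ be non-random outside cell $i$. Let $Y_i$ be an independent thinning of a fixed finite set, or a Poisson process with finite diffuse intensity. Then*

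$$\operatorname{Var}Q_\tau f(Y)\le2\varepsilon\,EU_i(Y).$$

PROOF. (a) Let $g_x$ and $g_y$ be the conditional expectations in Lemma 3.1(b) for $X^x$ and $X^y$. They agree on $\mathcal A$, and $P(\mathcal A^c)\le\varepsilon$ by (2.3) and (3.5). Moreover,

$$|E(g_x\mid\mathcal A)-Q_\tau f(x)|=\frac{|\operatorname{Cov}(g_x,1_{\mathcal A})|}{P(\mathcal A)}\le\sqrt{2\varepsilon U_i(x)},$$

and similarly for $y$. This proves (a).

(b) Start the process $X$ at $Y$. Let $g$ be the centred conditional expectation of $f(X_\tau)$ given $Y$ and the local noise, and put $\psi=E(g\mid Y)$. Then

$$\|\psi\|_2^2=\operatorname{Var}Q_\tau f(Y),\qquad \|g\|_2^2=\|\psi\|_2^2+EU_i(Y). \tag{3.6}$$

Let $O_k$ be the set of points of $Y_i$ whose lifetime exceeds $k$, and put $\psi_k=E(\psi\mid O_k)$. Thus $\psi_0=\psi$. As $(O_k)$ is a Markov chain, $E(\psi_{k-1}\mid O_k)=\psi_k$. Furthermore,

$$\|\psi_k\|_2^2\le p\,\|\psi\|_2^2,\qquad p=e^{-\delta k}\le e^{-\alpha k}. \tag{3.7}$$

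Indeed, if a fixed point belongs to $Y_i$ with probability $\pi\in(0,1)$, then its indicators in $Y_i$ and $O_k$ have squared correlation $p(1-\pi)/(1-p\pi)\le p$. Expanding $\psi$ in products of centred indicators gives (3.7) (cf. Witsenhausen (1975)). In the Poisson case $\|\psi_k\|_2^2=E(\psi\,T\psi)$, where $T$ is the operator of thinning with retention probability $p$ and adding an independent Poisson process of the missing intensity. By Mehler's formula $T$ multiplies the $n$-th chaos by $p^n$ (Last and Penrose (2017), Chapter 20), and (3.7) follows again.

Fix $1\le k\le\tau$. Keep $O_k$, the lifetimes of its points, and all noise other than lifetimes of points of $Y_i$. Given these, draw a conditionally independent copy of $Y_i\setminus O_k$ with its lifetimes. This yields a second process $X'$ and a variable $g'$ distributed as $g$. Given what was kept, $\psi_{k-1}-\psi_k$ is centred and independent of $g'$. So, with $\mathcal A$ as in Lemma 3.1(b) for $X$ and $X'$,

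$$E[(\psi_{k-1}-\psi_k)g]=E[(\psi_{k-1}-\psi_k)(g-g')1_{\mathcal A^c}]. \tag{3.8}$$

All resampled points have died by time $k$. Hence each point in which $X_k$ and $X_k'$ differ was added or removed by a mark in one of the copies. If no chain excluded by $\mathcal E_i$ has occurred by time $k$, it follows that $|X_k-X_k'|$ is at most twice the number of marks in $B(i,\ell)$ up to that time.

Condition on both initial states, and on the lifetimes, truncated at $k$, of their points in cell $i$. This fixes $\psi_{k-1}-\psi_k$ and does not alter the law of the marks. After time $k$ the pair evolves by the coupling of Section 2. By (2.2) and (3.5), the conditional probability of $\mathcal A^c$ is therefore at most

$$V(R)e^{-\alpha\tau}+2\lambda\tau V(R)w(\tau-k)\le p_k:=V(R)(1+2\lambda\tau C_0)e^{-\alpha(\tau-k)}.$$

Thus (3.8) is at most $2\sqrt{p_k}\,\|\psi_{k-1}\|_2\|g\|_2$. Summing over $k$, adding $E(\psi_\tau g)$ and using (3.7), we obtain

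$$\|\psi\|_2^2=E(\psi g)\le\Big(e^{-\alpha\tau/2}+2\sum_{k=1}^\tau\sqrt{p_k}\,e^{-\alpha(k-1)/2}\Big)\|\psi\|_2\|g\|_2\le\sqrt\varepsilon\,\|\psi\|_2\|g\|_2 .$$

Together with (3.6) this proves (b). □

Even in a short period a change of the noise may spread far, so Lemma 3.2 does not apply to every change. We show that the changes which can spread may be absorbed in the left side of the inequality. The idea is modelled on the constrained Poincaré inequality of Martinelli and Toninelli (2019).

**LEMMA 3.3.** *Put $n_1=\lceil4\lambda DV(2)\rceil$. If $\varepsilon\le1/2$ and $0<h\le1/n_1$, then for all $x$,*

$$\operatorname{Var}Q_\tau f(X_h^x)\le40\,\varepsilon V(2R)\,EU(X^x_h).$$

PROOF. Write $X=X^x$, $G=Q_\tau f$ and $v=\operatorname{Var}G(X_h)$. We use the filtration which reveals marks and natural deaths as they occur. The martingale $M(u)=Q_{h-u}G(X_u)-Q_hG(x)$, $0\le u\le h$, is the compensated sum of its jumps. A mark $a$ at time $u$ causes the jump

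$$\varphi(u,a)=Q_{h-u}G(\theta_aX_{u-})-Q_{h-u}G(X_{u-}).$$

Let $M_i'$ and $M_i''$ be the compensated sums of the jumps caused in cell $i$ by marks and by natural deaths, respectively, with $M_i''=0$ in case (A). Put $M_i=M_i'+M_i''$. The martingales $M_i',M_i''$, $i\in I$, have no common jumps, so

$$v=\sum_i\big(\|M_i'(h)\|_2^2+\|M_i''(h)\|_2^2\big). \tag{3.9}$$

Let $\sigma_i$ be the time of the last mark in $N(i)$ during $(0,h]$, and put $H_i=M_i(\sigma_i-)$. If there is no such mark, put $\sigma_i=0$ and $H_i=0$. Then $M_i(h)=H_i+J_i'+J_i''$, where $J_i'$ and $J_i''$ are the increments of $M_i'$ and $M_i''$ over the closed interval $[\sigma_i,h]$. We estimate the three terms in turn.

First, $H_i^2$ is at most the sum of $M_i(u-)^2$ over the times $u$ of all marks in $N(i)$. Hence

$$EH_i^2\le\lambda D\int_0^hEM_i(u)^2du\le\lambda Dh\,\|M_i(h)\|_2^2 .$$

Suppose that $N(i)\cap N(j)=\emptyset$, and condition on $(\sigma_i,\sigma_j)$. The noise still has independent increments in time. The marks in cell $i$ before $\sigma_i$, those in cell $j$ before $\sigma_j$, and the natural deaths all keep their rates. So $M_i$ and $M_j$, stopped just before $\sigma_i$ and $\sigma_j$ respectively, remain square integrable martingales without common jumps. Thus $EH_iH_j=0$, and

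$$\Big\|\sum_iH_i\Big\|_2^2\le V(2)\sum_iEH_i^2\le v/4. \tag{3.10}$$

Secondly, let $X^{u,a}$ be the process obtained by inserting the mark $a$ at time $u$, with an independent lifetime in case (B). The insertion does not alter $\varphi(u,a)$. For $a\in A_i$, the new mark is the last one in $N(i)$ exactly when $\sigma_i<u$. The Mecke formula (Last and Penrose (2017), Chapter 4) therefore gives

$$E[M(h)J_i']=E\int_{\sigma_i}^h\!\int_{A_i}\varphi(u,a)\{G(X_h^{u,a})-G(X_h)\}\,\mu(da)\,du .$$

After $\sigma_i$ none of the original marks reads or changes cell $i$. So $X_h^{u,a}$ and $X_h$ differ only in that cell, and their distance is at most one. By the Mecke formula again,

$$E\int_{\sigma_i}^h\!\int_{A_i}\{U_i(X_h^{u,a})+U_i(X_h)\}\,\mu(da)\,du\le(1+\lambda h)EU_i(X_h).$$

As $\lambda h\le1$, Lemma 3.2(a) and the Cauchy–Schwarz inequality yield

$$E[M(h)J_i']\le\|M_i'(h)\|_2\sqrt{8\varepsilon\,EU_i(X_h)} . \tag{3.11}$$

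Thirdly, in case (B) let $\mathcal G_i$ be generated by all marks up to time $h$, the path outside cell $i$ up to $h$, and the path in cell $i$ up to $\sigma_i$. No mark reads or changes cell $i$ after $\sigma_i$. Hence, given $\mathcal G_i$, the points in that cell at time $\sigma_i$ die independently at rate $\delta$. It follows that $E(J_i''\mid\mathcal G_i)=0$. It also follows that $\|J_i''\|_2^2$ is the expected sum of the squared jumps of $M_i''$ after $\sigma_i$, which is at most $\|M_i''(h)\|_2^2$. Finally, the conditional law of $X_h$ is of the kind in Lemma 3.2(b). Therefore

$$E[M(h)J_i'']\le\|J_i''\|_2\sqrt{E\operatorname{Var}(G(X_h)\mid\mathcal G_i)}\le\|M_i''(h)\|_2\sqrt{2\varepsilon\,EU_i(X_h)} . \tag{3.12}$$

Since $v=E[M(h)\sum_iM_i(h)]$, (3.9)–(3.12) give

$$v\le\frac v2+\sqrt v\,\Big(10\,\varepsilon\sum_iEU_i(X_h)\Big)^{1/2},$$

and Lemma 3.1(a) completes the proof. □

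We can now prove (3.1). Let $\gamma$ be a point mass, a product measure or a Poisson process, as in the definition of admissibility. Fix $s$ and put

$$W(u)=\operatorname{Var}_{\gamma Q_u}(Q_{s+\tau-u}f),\qquad0\le u\le s+\tau .$$

This is the variance of a martingale, so it is non-decreasing. Suppose that $\varepsilon\le1/2$. Apply Lemma 3.3 with $Q_{s-u}f$ in place of $f$, and integrate with respect to $\gamma Q_{u-h}$. This gives

$$W(u)-W(u-h)\le40\,\varepsilon V(2R)\{W(u+\tau)-W(u)\},\qquad 0<u\le s,$$

where $h=\min(u,1/n_1)$. Sum over the positive numbers $u$ among $s,s-1/n_1,s-2/n_1,\dots$. The intervals $(u,u+\tau]$ cover each point at most $n_1\tau$ times, so

$$W(s)-W(0)\le40\,n_1\tau\varepsilon V(2R)\,W(s+\tau).$$

For a point mass $W(0)=0$. Otherwise the cells are independent under $\gamma$, and the Efron–Stein inequality bounds $W(0)$ by the sum over $i$ of the expected variances given all cells but $i$. Use Lemma 3.2(a) in case (A) or Lemma 3.2(b) in case (B), and then Lemma 3.1(a), all with $Q_sf$ in place of $f$. We get $W(0)\le4\varepsilon V(2R)W(\tau)$. Hence

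$$W(s)\le44\,n_1\tau\varepsilon V(2R)\,W(s+\tau). \tag{3.13}$$

This holds trivially when $\varepsilon>1/2$. The factor in (3.13) is at most a polynomial in $\tau$ times $e^{-\alpha\tau}$, which proves (3.1) for integer $t$. For general $t$, apply this with $\tau=\lfloor t\rfloor$ to $Q_{t-\tau}f$, use Jensen's inequality, and enlarge $c$. The case $\gamma=\nu$ follows by letting $s\to\infty$ from a point mass.

It remains to deduce (3.2), for which we may assume that $\Delta(s)<1$. Let $\chi$ be the minimum of the measures $\gamma Q_s$ and $\kappa Q_s$, divided by its mass $1-\Delta(s)$. Its density $q$ with respect to $\gamma Q_s$ is at most $1/(1-\Delta(s))$, so the variance of $q$ is at most $\Delta(s)/(1-\Delta(s))$. By (3.1), for every measurable set $F$,

$$|\chi Q_t(F)-\gamma Q_{s+t}(F)|=|\operatorname{Cov}_{\gamma Q_s}(q,Q_t1_F)|\le\frac{cr^t}2\sqrt{\frac{\Delta(s)}{1-\Delta(s)}} .$$

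The same bound holds with $\kappa$ in place of $\gamma$. Adding the two gives (3.2), and Theorem 3.1 is proved. □
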